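# Koopman Linear Embeddings Are Decidable for Discrete-Time Rational Systems with Algebraic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' fundamental lemma extends to nonlinear systems that have a Koopman linear embedding, provided the trajectory library is deep enough. However, it has been unclear how to tell whether an embedding exists, or how to bound its dimension. In this paper, we give an algorithm that decides existence for discrete-time systems whose state and output maps are rational, with real algebraic coefficients and no real poles. It also returns an embedding of least dimension. For polynomial systems with arbitrary real coefficients, we then obtain a sufficient depth that is a computable function of the state dimension and the degree alone. If the state map has full rank somewhere, one rank test on finitely many noise-free random trajectories decides existence with probability one. No such depth exists for rational systems. Our bounds are computable, but we give no closed form and make no claim of efficiency.

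## I. Introduction

Linear representations of nonlinear systems are attractive because they make predictive control convex. Koopman models obtain them by lifting the state [1], while Willems' fundamental lemma builds them from recorded trajectories [2]. Shang, Cortés and Zheng [3] connected the two. They showed that a sufficiently wide and deep trajectory library represents any system with a Koopman linear embedding exactly, without knowledge of the lifting functions. The required size depends on the dimension of the embedding. They left open how to determine whether an embedding exists, and noted the difficulty of bounding its dimension.

The classical criterion for existence asks that the iterates of the output span a finite-dimensional space [4], [5]. Shang, Haseli, Cortés and Zheng [6] recently characterized how the input may enter, which reduces the problem to an autonomous subsystem. Sufficient conditions are also known in continuous time [7]. The classical criterion confirms an embedding as soon as a linear relation among the iterates appears, but it does not say when to stop looking. Rank tests on data [8] have the same limitation.

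Polynomial maps whose iterates span a finite-dimensional space are called *locally finite* in algebraic geometry [9]. An automorphism of the plane is locally finite exactly when $\deg f^2\le\deg f$ [10]. In higher dimensions, Furter and Kraft showed that these automorphisms form a weakly closed set [11, Prop. 9.2.3]. Cantat and Xie [12] proved that the degrees of a birational map's iterates are bounded if they stay small for long enough. Neither result provides a stopping rule when no relation exists.

In this paper, we provide such a rule for rational maps with algebraic coefficients, in every dimension and without invertibility. We first prove a rigidity property of valuations that are invariant under the dynamics (Theorem 1). It confines the eigenvalues and Jordan block sizes of a minimal embedding to computable finite sets, which makes existence decidable (Theorem 2). For polynomial systems, we derive a computable depth that does not depend on the coefficients (Theorem 3). Under a rank condition on the state map, this gives a finite test on input-output data (Theorem 4).

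The proofs use several known ideas. We enlarge valuations by Taylor expansion as in Berkovich's theory [13], use monomial valuations and retractions from [14], and reduce modulo primes as in [12], [15].

Section II gives the background and states the problem. Section III presents the main results, Section IV illustrates their limits, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* The $j$-th iterate of $f$ is $f^j$, and $\operatorname{col}(\cdot)$ stacks vectors or matrices. The field of algebraic numbers is $\bar{\mathbb Q}\subset\mathbb C$. Logarithms of valuations are to base 2, and "snc" means simple normal crossings.

## II. Preliminaries and Problem Statement

### A. Koopman linear embeddings

We study the system
$$x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k,u_k),\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. We call it *rational* if the entries of $f$ and $g$ are ratios of real polynomials whose denominators have no real zeros.

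**Definition 1** ([3, Def. 1]). A *Koopman linear embedding* of (1) is a map $\Phi:\mathbb R^n\to\mathbb R^{n_z}$ with linearly independent entries such that, for some matrices $A,B,C,D$ and all $x,u$,
$$\Phi(f(x,u))=A\Phi(x)+Bu,\qquad g(x,u)=C\Phi(x)+Du.\tag{2}$$

No regularity is required of $\Phi$. Put $f_0=f(\cdot,0)$ and $g_0=g(\cdot,0)$, and let $\mathcal W$ be the span of the entries of all $g_0\circ f_0^j$, $j\ge0$. The following is a form of the classical criterion.

**Lemma 1.** *An embedding exists if and only if $\dim\mathcal W<\infty$ and the functions*
$$g(x,u)-g_0(x),\qquad \phi(f(x,u))-\phi(f_0(x))\quad(\phi\in\mathcal W)\tag{3}$$
*are linear functions of $u$ alone. In that case, any basis of $\mathcal W$ is an embedding of least dimension.*

*Proof.* By (2), $g_0\circ f_0^j=CA^j\Phi$. So $\mathcal W$ lies in the span of the entries of $\Phi$, and both conditions follow. Conversely, $\mathcal W$ is stable under composition with $f_0$, so the conditions give (2) for any basis. ∎

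### B. Valuations

A *valuation* $v$ on a field $F$ over a subfield $k$ is a multiplicative absolute value that equals 1 on $k^*$ and satisfies $|a+b|_v\le\max(|a|_v,|b|_v)$. The basic example is $|\psi|=2^{\deg\psi}$ for polynomials. We call $v$ *discrete* if its nonzero values lie in a cyclic subgroup of $2^{\mathbb Q}$.

Given an endomorphism $\sigma$ of $F$, we call $v$ *invariant* if $|\sigma\psi|_v=|\psi|_v$ for all $\psi$. Nonzero elements $q_1,\dots,q_r$ are *independent* for $v$ if
$$\Big|\sum_\alpha c_\alpha q^\alpha\Big|_v=\max_{c_\alpha\ne0}|q^\alpha|_v$$
for every nonzero polynomial with coefficients in $k$.

### C. Problem Statement

A *pair* over a field $k$ of characteristic zero consists of $f\in k(x)^n$ and $h\in k(x)$ such that repeated substitution of $f$ never makes a denominator vanish identically. Its *order* is
$$\operatorname{ord}(f,h)=\dim_k\operatorname{span}\{h\circ f^j:j\ge0\}.$$
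Equivalently, it is the first $j$ for which $h\circ f^j$ is a linear combination of its predecessors. It does not change when $k$ is extended.

By Lemma 1, our task is to compute a number that bounds the order *whenever the order is finite*. There are two difficulties. First, finiteness can depend on arithmetic properties of the coefficients (Section IV-A), so degree estimates alone cannot work. Second, in data-driven control the coefficients are unknown, so the bound must be uniform over a class of systems.

## III. From Invariant Valuations to a Decision Procedure

This section states the rigidity theorem and derives the decision procedure from it. We then specialize to polynomial systems.

### A. The field of outputs

Fix a pair over $k$, and write $\sigma\psi=\psi\circ f$. This operator maps $R_j=k[h\circ f^i:i\ge j]$ onto $R_{j+1}\subseteq R_j$. The transcendence degrees of these rings are at most $n$, so those of $R_j$ and $R_{j+1}$ agree for some $j\le n$. A surjection between domains of equal finite transcendence degree is injective. Hence $\sigma$ is injective on $R:=R_n$. We set
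$$h_j=h\circ f^{n+j},\qquad W=\operatorname{span}\{h_j:j\ge0\},\qquad F=\operatorname{Frac}R,\qquad r=\operatorname{trdeg}_kF.$$
Then $\sigma$ extends to the *output field* $F$, and $\dim W\le\operatorname{ord}(f,h)\le n+\dim W$. If $r=0$, then $h_0$ is constant and the order is at most $n+1$.

Suppose that $k=\mathbb C$ and the order is finite. Then $\sigma$ is bijective on $W$. By *the eigenvalues* we mean those of $\sigma|_W$. They generate a group $G\subset\mathbb C^*$. The Jordan decomposition gives a grading $R=\bigoplus_{\lambda\in G}R_\lambda$ and a locally nilpotent derivation $\delta$ such that $\sigma=\lambda\exp(\delta)$ on $R_\lambda$. We write $\psi_\lambda$ for the components of $\psi$, and $\deg_\delta\psi$ for the degree in $t$ of $\exp(t\delta)\psi$.

We also need parameters. Let $S$ be an irreducible affine variety over $\bar{\mathbb Q}$. A *family* over $S$ is either a polynomial pair with coefficients in $\bar{\mathbb Q}[S]$, or a *constant* family given by one pair over $\bar{\mathbb Q}$. Its output field over $\bar{\mathbb Q}(S)$ is denoted by $F$. We write $F_s$ for the output field at a complex point $s$, and $F_\Gamma$ for the output field over $\mathbb C(\Gamma)$ after pullback to a curve $\Gamma$.

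**Theorem 1.** *Consider a family with $r\ge1$, and finite sets $\mathcal G\subset F^*$ and $\Lambda\subset\bar{\mathbb Q}^*$. One can compute a dense open set $U\subseteq S$, on which the elements of $\mathcal G$ have nonzero specializations, with the following property.*

*Let $\Gamma$ be a smooth irreducible complex curve mapping to $U$. Let $s\in\Gamma$ be a point where the order is finite, and let $v$ be a discrete invariant valuation on $F_s$. Then there is an invariant valuation $\tilde v$ on $F_\Gamma$ over $\mathbb C(\Gamma)$ such that:*

1. *We have $|\psi|_{\tilde v}=|\psi_s|_v$ for all $\psi\in\mathcal G$.*
2. *Suppose the family is polynomial. If $\psi\in F_\Gamma$ is a polynomial in $x$ with coefficients regular at $s$, then $\psi_s\in F_s$ and $|\psi_s|_v\le|\psi|_{\tilde v}$.*
3. *Suppose the family is constant and $\Lambda$ contains the eigenvalues. If $\kappa\in(0,1)$ is a value of $v$ and $|\delta\psi|_v\le\kappa|\psi|_v$ for all $\psi$, then the same inequality holds for $\tilde v$.*

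Thus inequalities that an invariant valuation satisfies at one parameter of finite order in $U$ persist at a generic parameter. The set $U$ is computed without knowing $v$, $\delta$, or whether any order is finite. The proof is in Appendix A.

### B. Deciding the existence of an embedding

We need one lemma, proved in Appendix B, to remove roots of unity.

**Lemma 2.** *Given a pair over $\bar{\mathbb Q}$, one can compute $M\ge1$ such that, if the order is finite, the $M$-th powers of the eigenvalues generate a torsion-free group.*

**Theorem 2.** *There is an algorithm that, given a pair $(f,h)$ over $\bar{\mathbb Q}$, computes an integer $\beta$ such that $\operatorname{ord}(f,h)$ is either infinite or at most $\beta$. Consequently, it is decidable whether a rational system (1) with real algebraic coefficients has a Koopman linear embedding. If it has one, an embedding of least dimension can be computed.*

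*Proof.* Each computation below terminates on every input. To show that the resulting bound is correct, we assume that the order is finite.

*Step 1: Roots of unity.* Since $\operatorname{ord}(f,h)\le M\operatorname{ord}(f^M,h)$, Lemma 2 lets us replace $f$ by $f^M$ and assume that $G$ is torsion-free. We may also assume $r\ge1$.

*Step 2: Extreme eigenvalues.* Apply Theorem 1 to the constant family over the affine line with coordinate $T$, taking $\mathcal G=\{h_0,\,h_1-Th_0\}$ and $\Lambda=\{1\}$. This gives an open set $U$ with a computable finite complement.

Let $\mu$ be a vertex of the convex hull of the eigenvalues in $G\otimes\mathbb R$. We claim that $\mu\notin U$. Choose a homomorphism $\chi:G\to\mathbb Z$ with $\chi(\mu)-\chi(\lambda)>\dim W$ for every other eigenvalue $\lambda$. For nonzero $\psi\in R$, put
$$\log|\psi|_v=\max_{\psi_\lambda\neq0}\big(\chi(\lambda)+\deg_\delta\psi_\lambda\big).$$
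This is the total degree in $(t_1,t_2)$ of the image of $\psi$ under the ring embedding $\psi\mapsto\sum_\lambda t_1^{\chi(\lambda)}\exp(t_2\delta)\psi_\lambda$. So $v$ is a discrete invariant valuation. By the choice of $\chi$, we have $|h_1-\mu h_0|_v<|h_0|_v$.

If $\mu\in U$, Theorem 1 with $\Gamma=U$ gives an invariant $\tilde v$ over $\mathbb C(T)$ with $|h_1-Th_0|_{\tilde v}<|h_0|_{\tilde v}$. By induction, $|h_j-T^jh_0|_{\tilde v}<|h_0|_{\tilde v}$ for all $j$. Let $P$ be the minimal polynomial of $\sigma|_W$. From $P(\sigma)h_0=0$ we get $|P(T)|_{\tilde v}<1$. This is impossible because $\tilde v$ is trivial on $\mathbb C(T)$, and the claim follows.

*Step 3: All eigenvalues.* Each eigenvalue $\lambda$ is a rational convex combination of the vertices $\mu_i$. That is, $\lambda^b=\prod_i\mu_i^{b_i}$ with integers $b_i\ge0$ and $b=\sum_i b_i>0$. Hence the absolute logarithmic Weil height of $\lambda$ is at most the largest height of a vertex. Step 2 bounds this height.

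Nonzero components $(h_0)_\lambda$ with multiplicatively independent eigenvalues are algebraically independent. So $G$ has rank $n'\le n$. Let $k_0$ be a number field containing the coefficients. The absolute Galois group of $k_0$ permutes the eigenvalues, so it acts on $G$ through a finite subgroup of $\mathrm{GL}_{n'}(\mathbb Z)$. Such a subgroup injects modulo 3. Thus each eigenvalue has degree at most $3^{n^2}[k_0:\mathbb Q]$.

Bounds on degree and height bound the coefficients of the integer minimal polynomial (Northcott's theorem [16, §1.6]). We can therefore compute a finite set $\Lambda\subset\bar{\mathbb Q}^*$ containing all eigenvalues.

*Step 4: Jordan blocks.* Let $J=\deg_\delta h_0$. For each $\mu\in\Lambda$, form
$$a_0=\prod_{\lambda\in\Lambda\setminus\{\mu\}}(\sigma-\lambda)^3h_0,\qquad a_1=(\sigma/\mu-1)a_0,\qquad a_2=(\sigma/\mu-1)^2a_0.$$
Apply Theorem 1 to the constant family over the line with this $\Lambda$. Let $\mathcal G$ consist of the nonzero elements among $h_0$, $a_0$, $a_1$ and $a_0a_2-Ta_1^2$, for all $\mu$. Call the resulting open set $U'$. We claim that $\nu:=1-1/J\notin U'$ if $J\ge2$.

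Choose $\mu$ with $\deg_\delta(h_0)_\mu=J$. The $\mu$-component of $a_0$ has $\delta$-degree $J$, and its other components lie in $\delta^3W$. Therefore
$$a_1-\delta a_0\in\delta^2W,\qquad a_2-\delta^2a_0\in\delta^3W.\tag{4}$$
The invariant valuation $|\psi|_v=2^{\deg_\delta\psi}$ satisfies $|\delta\psi|_v\le\frac12|\psi|_v$. For a polynomial $P(t)$ of degree $J$, the leading terms of $PP''$ and $\nu(P')^2$ agree. Applying this to $\exp(t\delta)a_0$ and using (4), we obtain
$$|h_0|_v=|a_0|_v=2|a_1|_v,\qquad |a_0a_2-\nu a_1^2|_v<|a_1|_v^2.\tag{5}$$

Suppose that $\nu\in U'$. Theorem 1 gives an invariant $\tilde v$ with $|\delta\psi|_{\tilde v}\le\frac12|\psi|_{\tilde v}$ that satisfies (5) with $T$ in place of $\nu$. The associated graded ring of $R\otimes\mathbb C(T)$ for $\tilde v$ is a domain. On it, $\delta$ induces a locally nilpotent derivation $\bar\delta$ that halves absolute values.

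Since $W=\mathbb C[\sigma]h_0$, every element of $\delta^jW$ has absolute value at most $2^{-j}|h_0|_{\tilde v}$. So (4) and (5) show that the class $\bar a$ of $a_0$ satisfies
$$\bar\delta\bar a\ne0,\qquad \bar a\,\bar\delta^2\bar a=T(\bar\delta\bar a)^2.$$
The polynomial $\exp(t\bar\delta)\bar a$ has some degree $J'\ge1$. Comparing leading coefficients gives $T=1-1/J'$, which is absurd because $T$ is transcendental. This proves the claim.

As $U'$ has a computable finite complement, we obtain a computable bound $J_{\max}$ on $J$. The operator $\prod_{\lambda\in\Lambda}(\sigma-\lambda)^{J_{\max}+1}$ annihilates $h_0$. Thus we can take
$$\beta=M\big(n+|\Lambda|(J_{\max}+1)\big).$$

Finally, apply this to $f_0$ and each entry of $g_0$. Testing the first $\beta+1$ iterates for linear dependence decides whether $\mathcal W$ is finite-dimensional, and yields a basis if so. The conditions on (3) are then finitely many identities of rational functions. Lemma 1 completes the proof. ∎

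### C. A special case: Polynomial systems

For polynomial systems, the dependence on the coefficients can be removed. The reason is that invariant valuations control the degree. The next lemma is proved in Appendix C.

**Lemma 3.** *Consider a polynomial pair over $\mathbb C$ of finite order with $r\ge1$. There are finitely many discrete invariant valuations $v_i$ on $F$, and a number $\varepsilon>0$, such that $\max_i\log|\psi|_{v_i}\ge\varepsilon\deg\psi$ for all nonzero $\psi\in F\cap\mathbb C[x]$.*

**Theorem 3.** *There is a computable function $\ell(n,d)$ such that every polynomial pair over $\mathbb C$, in $n$ variables and of degree at most $d$, has order either infinite or at most $\ell(n,d)$.*

*Proof.* These pairs form an affine space. We compute a bound on each irreducible closed subvariety $S$ over $\bar{\mathbb Q}$, by recursion on its dimension. The condition $\operatorname{ord}\le j$ is closed, since it expresses a linear dependence. In particular, if the family over $S$ has $r=0$, then $n+1$ is a bound on $S$. Otherwise, compute $U$ from Theorem 1 with $\mathcal G=\{h_0\}$ and $\Lambda=\{1\}$.

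We claim that if one point $s\in U(\mathbb C)$ has finite order, then the order is bounded on $S$. Take the valuations $v_i$ of Lemma 3 at $s$. The space
$$\mathcal H=\{\psi\in F_s\cap\mathbb C[x]:\ |\psi|_{v_i}\le|h_{0,s}|_{v_i}\text{ for all }i\}$$
is finite-dimensional. Join $s$ to an arbitrary $s'\in U(\mathbb C)$ by the image of a smooth irreducible curve $\Gamma$, and take the valuations $\tilde v_i$ of Theorem 1.

Let $V$ be the $\mathbb C(\Gamma)$-span of finitely many $h_j$. By invariance, every $\psi\in V$ satisfies $|\psi|_{\tilde v_i}\le|h_{0,s}|_{v_i}$. Since $\mathcal O_{\Gamma,s}$ is a discrete valuation ring, $V$ has a basis with coefficients regular at $s$ whose specializations are linearly independent. By statement 2 of Theorem 1, these specializations lie in $\mathcal H$. So $\dim V\le\dim\mathcal H$. The order is therefore at most $n+\dim\mathcal H$ over $\mathbb C(\Gamma)$, and hence at $s'$. This proves the claim.

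Now choose an algebraic point of $U$, and decide by Theorem 2 whether its order is finite. If it is not, no point of $U$ has finite order. If it is, the order over $\bar{\mathbb Q}(S)$ is finite and bounds the order on $S$. We find it by testing successive iterates. In both cases, we continue with the components of $S\setminus U$. ∎

Theorem 3 gives a depth that can be fixed before any data are collected. Let $H_L$ be the matrix whose $l$ columns are input-output trajectories of length $L$. Let $H_{L-1}$ be obtained by deleting the rows of the last time step. For $L=T_{\rm ini}+N$, split $H_L$ into past and future blocks $U_{\rm P},Y_{\rm P},U_{\rm F},Y_{\rm F}$.

**Theorem 4.** *Let (1) be polynomial of degree at most $d$, with arbitrary real coefficients. Suppose the Jacobian of $f$ in $(x,u)$ has rank $n$ at some point. Take $L>\ell(n,d)$ and $l\ge(m+p)L$. Generate $l$ independent noise-free trajectories, drawing the initial state and the input sequence from a density on $\mathbb R^{n+mL}$. With probability one, an embedding exists if and only if*
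$$\operatorname{rank}H_L=\operatorname{rank}H_{L-1}+m.\tag{6}$$
*In that case, the following also hold with probability one:*

1. *The least dimension of an embedding is $\operatorname{rank}H_L-mL$.*
2. *Let $T_{\rm ini}\ge\ell(n,d)$, and let $(u_{\rm ini},y_{\rm ini})$ be any trajectory of (1) of that length. Then $(u_{\rm F},y_{\rm F})$ continues it if and only if, for some $\gamma\in\mathbb R^l$,*
$$\operatorname{col}(U_{\rm P},Y_{\rm P},U_{\rm F},Y_{\rm F})\gamma=\operatorname{col}(u_{\rm ini},y_{\rm ini},u_{\rm F},y_{\rm F}).$$

*Proof.* Each row of $H_L$ evaluates a polynomial in $(x_0,u)$ at $l$ random points. Almost surely, the rows satisfy exactly the linear relations that these polynomials satisfy.

Suppose an embedding exists, and take the minimal one from Lemma 1. By Theorem 3, the zero-input outputs at times below $\ell(n,d)$ span $\mathcal W$. So the observability index is at most $\ell(n,d)$. For $j\in\{L-1,L\}$, the polynomials behind $H_j$ therefore have the same span as the entries of $\Phi(x_0),u_0,\dots,u_{j-1}$. This gives $\operatorname{rank}H_j=mj+n_z$, which proves (6) and statement 1. It also shows that the columns of $H_L$ span all length-$L$ trajectories of the embedding. The initial window determines the lifted state, so statement 2 follows as in [3, Thm. 3].

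Conversely, (6) implies an identity
$$y_{L-1}=\sum_{j<L-1}A_jy_j+\sum_{j<L}B_ju_j$$
along all trajectories. Setting the inputs to zero shows that $\dim\mathcal W<\infty$. Let $x$ be a state reached after $L-1$ steps. Compare its continuation under any input with its continuation under zero input. By the identity, the difference of the outputs is a linear function of that input, independent of $x$. The Jacobian assumption makes such states Zariski dense, so the same holds for every $x$. Inputs of the form $(u,0,0,\dots)$ now give the conditions on (3), and Lemma 1 applies. ∎

**Remark 1.** Taking $h=x_i$ shows that local finiteness of a polynomial map over $\bar{\mathbb Q}$ is decidable in every dimension. It also gives the computable bound $\deg f^j\le d^{\ell(n,d)}$ for all iterates of a locally finite map of degree $d\ge1$.

## IV. Examples

We give three exact examples that explain the form of the results.

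### A. Existence can be an arithmetic condition

For $\theta>0$, consider the rational system
$$x_1^+=x_1+1,\qquad x_2^+=x_2\,\frac{(x_1+\theta)^2+1}{x_1^2+1},\qquad y=x_2.$$
If $\theta$ is not an integer, then for $j\ge1$ the output $y_j$ has a pole at $x_1=1-j+\sqrt{-1}$ that no earlier output has. So no embedding exists.

If $\theta$ is an integer, put $P(t)=\prod_{i=0}^{\theta-1}((t+i)^2+1)$. Then $y_j=x_2P(x_1+j)/P(x_1)$, and the least embedding has dimension $2\theta+1$. Hence Theorem 3 fails for rational systems, and the bound in Theorem 2 must depend on the coefficients.

### B. The depth must grow exponentially

Let $P(t)=t+t^2+\dots+t^d$ and $\lambda_1>\dots>\lambda_n>1$. Consider
$$x_1^+=\lambda_1x_1,\qquad x_i^+=\lambda_ix_i+P(x_{i-1})\quad(i\ge2),\qquad y=P(x_n).$$
This map does not increase the weighted degree in which $x_i$ has weight $d^{i-1}$, so the order is finite. Comparing coefficients gives an invariant curve $x_i=P_i(x_1)$, where $P_i$ has positive coefficients in all degrees $1,\dots,d^{i-1}$. On this curve, $y$ contains the distinct modes $\lambda_1,\dots,\lambda_1^{d^n}$. Thus $\ell(n,d)\ge d^n$.

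### C. The Jacobian assumption cannot be dropped

The system $x_1^+=0$, $x_2^+=x_1u$, $y=x_2$ has $y_k=0$ for $k\ge2$. It passes the test (6) for $L\ge3$, but it violates the conditions of Lemma 1.

## V. Conclusions

We have shown that the existence of a Koopman linear embedding is decidable for discrete-time rational systems with real algebraic coefficients and no real poles. For polynomial systems, a computable function of the dimension and degree bounds the depth needed in the fundamental lemma. When the state map has full rank somewhere, this also gives a finite test on noise-free data. Our procedure uses resolution of singularities and exhaustive search. A closed-form bound on $\ell(n,d)$ and a practical algorithm remain open.

## Appendix

This appendix proves Theorem 1 and Lemmas 2 and 3.

We use the following facts from [14, §§3–5]. Let $X$ be smooth and projective in characteristic zero, and let $E$ be an snc divisor on $X$. A *monomial* valuation assigns weights to the local equations of $E$ at the generic point of a stratum. It measures a power series in these equations by its largest term.

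Any valuation $v$ has a *retraction*, which is the monomial valuation with the same values on the local equations of $E$ at the center of $v$. Retraction is continuous for pointwise convergence. It does not decrease the absolute value of a function regular off $E$. The log discrepancy of $v$ for $(X,E)$ is nonnegative, and vanishes exactly when $v$ is monomial [14, Cor. 5.4].

We record two consequences. Let $v$ be discrete, and let $q_1,\dots,q_r$ be a transcendence basis.

**(V1)** *The $q_i$ are independent if and only if $|q_i\,\partial\psi/\partial q_i|_v\le|\psi|_v$ for all $i$ and $\psi$.* Independence gives the inequality on $k(q)$. It passes to finite extensions, which are tamely ramified in residue characteristic zero. Conversely, polynomials in the operators $q_i\,\partial/\partial q_i$ extract each monomial of a polynomial in $q$.

**(V2)** *If the $q_i$ are independent and are units on $X\setminus E$, then $v$ is monomial.* A nontrivial such $v$ extends a toric divisorial valuation of $k(q)$. So the form $\bigwedge_i dq_i/q_i$ has a simple pole along $v$. This form is a section of $K_X+E$, so the log discrepancy of $v$ is zero.

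### A. Proof of Theorem 1

We first build a finite list of functions. We then enlarge $v$ until $r$ members of the list are independent. The enlarged valuation is monomial on a fixed model, so it deforms with the parameter.

#### 1) Construction of $U$

Put $K=\bar{\mathbb Q}(S)$. As a subfield of $K(x)$, the field $F$ is finitely generated, say by $h_0,\dots,h_B$. Choose a dense affine open set $U\subseteq S$ and a nonzero polynomial $b$ in these generators so that
$$\mathcal V=\operatorname{Spec}\bar{\mathbb Q}[U][h_0,\dots,h_B,1/b]$$
has the following properties. It is smooth over $U$, and $h_{B+1}$ is regular on it. The $h_j$ define a smooth surjection onto $\mathcal V$ from an open subset of $U\times\mathbb A^n$ that meets every fiber.

Add $h_0,\dots,h_B,1/b$ to $\mathcal G$. By faithful flatness, a rational function on $\mathcal V$ is regular if its pullback is regular. The same holds over a point or a curve mapping to $U$.

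Add 1 to $\Lambda$. For $\zeta$ presented as a polynomial of degree $c$ in the $h_j$, define
$$\Delta\zeta=\prod_\lambda(\sigma-\lambda)\zeta,$$
where $\lambda$ runs over the distinct products of at most $c$ elements of $\Lambda$. On $W$ we always take $c=1$. Start with
$$\mathcal A_0=\{\sigma^i\Delta^jh_0:0\le i,j<r\}.$$
Let $\zeta=(\zeta_1,\dots,\zeta_r)$ be a transcendence basis drawn from $\mathcal A_t$, and write $\partial_i=\partial/\partial\zeta_i$. Its *test functions* are the elements of $\mathcal G$ and the nonzero elements among
$$\zeta_i,\quad\sigma\zeta_i,\quad\Delta\zeta_i,\quad\partial_i\varphi,\quad\partial_i\sigma\varphi,\quad\partial_i\Delta\varphi\qquad(\varphi\in\mathcal A_0).$$
Choose a nonzero $Q_\zeta\in K[X_1,\dots,X_r]$ divisible by $X_1\cdots X_r$. We require that the minimal polynomial of each test function over $K(\zeta)$ have coefficients in $K[X,1/Q_\zeta]$, with invertible constant term and discriminant. Obtain $\mathcal A_{t+1}$ by adding all $Q_\zeta(\zeta)$ to $\mathcal A_t$.

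Let $\mathcal Q$ be the finite set of test functions arising for $t\le r$. Shrink $U$ so that the preceding requirements hold over $\bar{\mathbb Q}[U]$.

By resolution of singularities [17] and generic smoothness, we can shrink $U$ further to obtain:

- smooth projective families $\mathcal X,\mathcal X'$ over $U$ with geometrically irreducible fibers and relative snc divisors $E,E'$;
- an identification of $\mathcal X\setminus E$ with an open subset of $\mathcal V$ on which all elements of $\mathcal Q$ are units;
- surjective $U$-morphisms $\pi_0,\pi_1:\mathcal X'\to\mathcal X$ with $\pi_i^{-1}(E)\subseteq E'$, such that $\pi_0$ is an open immersion off $E'$ and $\pi_1^*=\pi_0^*\sigma$.

These data are described by finitely many polynomials over $\bar{\mathbb Q}$, and each requirement can be checked by elimination. So they can be found by exhaustive search.

On a fiber, $\pi_1$ induces a field embedding that sends $h_j$ to $h_{j+1}$ for $j\le B$. It is therefore composition with $f_s$, and the function field of the fiber is $F_s$. The same reasoning applies over $\Gamma$. Faithful flatness also gives
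$$F_s\cap\mathbb C[x]\subseteq\mathbb C[\mathcal G_s].\tag{7}$$

#### 2) Two auxiliary lemmas

In parts 2 and 3, we work at the point $s$ and omit the subscript. The first lemma is a residue-characteristic-zero counterpart of the results of [18] on radii of convergence.

**Lemma 4.** *Let $\psi$ be a test function of $\zeta$, let $Q=Q_\zeta$, and let $v$ be discrete. Suppose that $\rho_1,\dots,\rho_r\in2^{\mathbb Q}$ satisfy*
$$\rho^\alpha|\partial^\alpha Q(\zeta)|_v\le|Q(\zeta)|_v\quad\text{for all }\alpha.\tag{8}$$
*Then $\rho^\alpha|\partial^\alpha\psi|_v\le|\psi|_v$ for all $\alpha$.*

*Proof.* Fix $\alpha$, and extend the valued field so that $\rho_i=|b_i|_v$. Let $P(\zeta,\psi)=0$ be the monic equation from part 1. By implicit differentiation, $\partial^\alpha\psi/\psi$ is a fixed polynomial in $\zeta$, $\psi$ and $1/Q(\zeta)$.

A counterexample is thus a solution $(\zeta,\psi,b)$ of finitely many polynomial equations, inequations and comparisons of absolute values, with coefficients in $\mathbb C$. Algebraically closed nontrivially valued fields admit quantifier elimination [19]. So there would be a counterexample consisting of algebraic functions of a real variable $t\to\infty$, valued by their order of growth.

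For such functions, use the ordinary complex modulus. By (8), there is $c>0$ such that, for large $t$,
$$|Q(\zeta+\xi)|\ge|Q(\zeta)|/2\qquad\text{whenever }|\xi_i|\le c|b_i|.$$
The root $\psi$ therefore continues holomorphically to this polydisc. Both $\psi$ and $1/\psi$ are bounded there by a power of $t$. The interior derivative estimates for the harmonic function $\ln|\psi|$ give $b^\alpha\partial^\alpha\psi/\psi=O((\ln t)^{|\alpha|})$. An algebraic function with this growth is bounded, so there is no counterexample. ∎

Suppose that $\Lambda$ contains the eigenvalues. By the Jordan decomposition, $\delta\zeta$ and $\Delta\zeta$ generate the same $\mathbb C[\sigma]$-module for $\zeta\in R$. Hence
$$\|\delta\zeta\|=\|\Delta\zeta\|\tag{9}$$
for every ultrametric seminorm that is unchanged by nonzero constants and not increased by $\sigma$. Likewise, $\delta^jW=\Delta^jW$.

Outside the situation of statement 3, we put $\kappa=1$ and omit all assertions about $\delta$.

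**Lemma 5.** *There are a transcendence basis $\varphi_1,\dots,\varphi_r\in\mathcal A_0$ and powers $\kappa_1,\dots,\kappa_r$ of $\kappa$ with the following property. Assign the weights $\kappa_\psi=\kappa_j,\ \kappa_j,\ \kappa\kappa_j$ to $\psi=\varphi_j,\ \sigma\varphi_j,\ \Delta\varphi_j$, respectively. Then each of these functions satisfies*
$$\kappa_i|\partial\psi/\partial\varphi_i|_v\le\kappa_\psi\quad\text{for all }i.$$

*Proof.* Let $(\mathcal O,\mathfrak m)$ be the valuation ring of $v$. The module of differentials $N_j=\mathcal O\,d(\Delta^jW)$ is finitely generated, so it is free of rank at most $r$. The operator $\sigma$ preserves $N_j$ and $\mathfrak mN_j$. Once $d\sigma^i\Delta^jh_0$ depends on its predecessors modulo $\mathfrak mN_j$, so do all later terms. By Nakayama's lemma, the terms with $i<r$ generate $N_j$. If $\kappa=1$, choose among them a basis $d\varphi_1,\dots,d\varphi_r$ of $N_0$, which has rank $r$.

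If $\kappa<1$, take $a\in F$ with $|a|_v=\kappa$. Put $M_j=\sum_{i\le j}a^{-i}N_i$ and $M_\infty=\bigcup_jM_j$. The last module is free of rank $r$, because $\Delta$ is nilpotent on $W$. The Lie derivative along $\delta$, multiplied by $a^{-1}$, preserves $M_\infty$ and $\mathfrak mM_\infty$. Moreover, $M_j$ and its image under this operator generate $M_{j+1}$. The same dependence argument gives $M_\infty=M_{r-1}$.

So $M_\infty$ has a basis of forms $a^{-j_i}d\varphi_i$ with $\varphi_i\in\mathcal A_0\cap\Delta^{j_i}W$. Put $\kappa_i=\kappa^{j_i}$. The inequalities follow because $a^{-j}d\psi\in M_\infty$ for every $\psi\in\Delta^jW$. ∎

#### 3) Enlarging the valuation

We construct discrete invariant valuations in stages $t=0,\dots,r$, each satisfying $|\delta\psi|\le\kappa|\psi|$. At stage $t$, we have a valuation $v$, a number $\eta\ge0$, and a transcendence basis $\zeta$ from $\mathcal A_t$ with $\zeta_i=\varphi_i$ for $i>t$. Set $\rho_i=|\zeta_i|_v$ for $i\le t$, and $\rho_i=\eta\kappa_i$ for $i>t$. We maintain two conditions:

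- **(a)** $\rho_i|\partial_i\psi|_v\le|\psi|_v$ for all $i$ and all $\psi\in F$.
- **(b)** Each weighted function $\psi$ of Lemma 5 satisfies $\rho_i|\partial_i\psi|_v\le\eta\kappa_\psi$ for $i\le t$, and $\kappa_i|\partial_i\psi|_v\le\kappa_\psi$ for $i>t$.

Lemma 5 provides stage 0, with $\eta=0$.

Let $t<r$ and $Q=Q_\zeta$. Condition (a) implies (8). Increase $\eta$ to the largest value for which (8) holds, and update the radii. Since $Q$ depends on $X_r$, this value is finite, and it lies in $2^{\mathbb Q}$. After renumbering the indices above $t$, equality holds in (8) for some $\alpha$ with $\alpha_{t+1}>0$. Condition (b) still holds.

*The new valuation.* Consider the Taylor homomorphism $\tau:F\to F[[\xi]]$ and the Gauss norm,
$$\tau\psi=\sum_\alpha\frac{\partial^\alpha\psi}{\alpha!}\xi^\alpha,\qquad \Big\|\sum_\alpha c_\alpha\xi^\alpha\Big\|=\sup_\alpha|c_\alpha|_v\rho^\alpha.$$
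This norm is multiplicative on bounded series. Put $|\psi|_w=\|\tau\psi\|$ on the ring $\mathcal B$ of functions for which it is finite. Then $|\psi|_w\ge|\psi|_v$ on $\mathcal B$. By Lemma 4, every test function lies in $\mathcal B$ and keeps its absolute value. Define also
$$\operatorname{osc}\psi=\|\tau\psi-\psi\|=\max_i\rho_i|\partial_i\psi|_w.$$
By (b), $\operatorname{osc}\psi\le\eta\kappa_\psi$ for the weighted functions.

*Invariance.* We have $\operatorname{osc}(\sigma\zeta_i)\le\rho_i$ for all $i$. For $i>t$, this is the preceding bound. For $i\le t$, it follows from $|\sigma\zeta_i|_w=|\sigma\zeta_i|_v=\rho_i$. The chain rule reads
$$\tau\sigma\psi=\sum_\alpha\sigma\Big(\frac{\partial^\alpha\psi}{\alpha!}\Big)(\tau\sigma\zeta-\sigma\zeta)^\alpha.$$
So $\sigma$ preserves $\mathcal B$ and increases neither $|\cdot|_w$ nor $\operatorname{osc}$. As $h_0\in\mathcal B$, we get $R\subseteq\mathcal B$, and $w$ extends to a discrete valuation on $F$. For $\psi\in R$, finiteness of the order gives $\sigma^{-1}\psi\in\mathbb C[\sigma]\psi$. Hence $w$ is invariant.

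*The bound on $\delta$.* By (9), $\operatorname{osc}(\delta\zeta_i)=\operatorname{osc}(\Delta\zeta_i)$. For $i>t$, this is at most $\kappa\rho_i$ by (b). For $i\le t$, it is at most $|\Delta\zeta_i|_v=|\delta\zeta_i|_v\le\kappa\rho_i$. With $\delta$ acting on the coefficients of a series, we have
$$\tau\delta\psi=\delta\tau\psi+\sum_i(\tau\delta\zeta_i-\delta\zeta_i)\frac{\partial\,\tau\psi}{\partial\xi_i}.$$
Indeed, both sides are derivations along $\tau$ that agree on $\zeta$. It follows that $|\delta\psi|_w\le\kappa|\psi|_w$ on $R$, and hence on $F$.

*The new coordinate.* Conditions (a) and (b) hold for $w$ in the coordinates $\zeta$, with the updated radii. Put $q=Q(\zeta)$. The choice of $\eta$ gives
$$\rho_i|\partial_iq|_w\le|q|_w=\rho_{t+1}|\partial_{t+1}q|_w\quad\text{for all }i.\tag{10}$$
Replace $\zeta_{t+1}$ by $q$. The new partial derivatives are
$$\frac{1}{\partial_{t+1}q}\,\partial_{t+1}\qquad\text{and}\qquad\partial_i-\frac{\partial_iq}{\partial_{t+1}q}\,\partial_{t+1}\quad(i\ne t+1).$$
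By (10), conditions (a) and (b) hold at stage $t+1$.

After $r$ steps, call the valuation $w$ and the coordinates $q_1,\dots,q_r\in\mathcal Q$. They are independent by (a) and (V1). In terms of the original $v$, we have
$$|\psi|_w=|\psi|_v\ \text{ on }\mathcal G,\qquad|\psi|_w\ge|\psi|_v\ \text{ on }\mathbb C[\mathcal G].\tag{11}$$

#### 4) Deforming the valuation

Pull the models back to $\Gamma$, and let $\varpi$ be a local parameter at $s$. By (V2), $w$ is monomial on the fibers of both $\mathcal X'$ and $\mathcal X$ over $s$.

Let $\mathcal O'$ be the local ring of $\mathcal X'$ at the center of $w$. It has regular parameters $e_1,\dots,e_a,\varpi$, where the $e_j$ are the local equations of $E'$. Let $w'$ be the monomial valuation with $|e_j|_{w'}=|e_{j,s}|_w$ and $|\varpi|_{w'}=1$. It is trivial on $\mathbb C(\Gamma)$. Setting $\varpi=0$ in a power series gives
$$|\psi_s|_w\le|\psi|_{w'}\qquad\text{for }\psi\in\mathcal O'[1/(e_1\cdots e_a)].\tag{12}$$
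Equality holds for the units of this ring, since they are monomials times units of $\mathcal O'$.

Define $|\psi|_{w_i}=|\pi_i^*\psi|_{w'}$ on $F_\Gamma$ for $i=0,1$. We show that $w_0=w_1$.

First, the $q_j$ are independent over $\mathbb C(\Gamma)$ for both valuations. By the equality case of (12) and the invariance of $w$, they have the same absolute values as at $s$. Given a polynomial in $q$, take its terms of largest absolute value. Scale their coefficients to be regular at $s$ and not all zero there. Then (12), together with independence at $s$, shows that these terms do not cancel. By (V2), both $w_0$ and $w_1$ are monomial on the generic fiber of $(\mathcal X,E)$.

Next, since $w$ is invariant, $\pi_0$ and $\pi_1$ send its center on $\mathcal X'$ to the same point of $\mathcal X$. The local equations of $E$ there, together with $\varpi$, are regular parameters. By the equality case of (12), $w_0$ and $w_1$ agree with $w$ on these local equations. Both equal 1 on $\varpi$. So they have the same center and the same weights, and $w_0=w_1$.

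Hence $\tilde v=w_0$ is invariant. Statement 1 follows from (11) and the equality case of (12). A function $\psi$ as in statement 2 is regular on $\mathcal V$ near the fiber over $s$. So (7), (11) and (12) give $|\psi_s|_v\le|\psi_s|_w\le|\psi|_{\tilde v}$.

For statement 3, each $\Delta q_i$ is zero or lies in $\mathcal Q$. Using (9) over $\mathbb C(\Gamma)$ and at $s$, we get
$$|\delta q_i|_{\tilde v}=|\Delta q_i|_{\tilde v}=|\Delta q_{i,s}|_w=|\delta q_{i,s}|_w\le\kappa|q_i|_{\tilde v}.$$
Since $\delta=\sum_i(\delta q_i)\,\partial/\partial q_i$, the statement follows from (V1). ∎

### B. Proof of Lemma 2

We use the following case of Hrushovski's theorem [20, Thm. 0.1]. Let $V$ be a geometrically irreducible variety over a finite field. Let $\Psi:V^\circ\to V$ be a dominant morphism from a dense open subset, with $V^\circ$ and $\Psi$ defined over that field. Then some geometric point $\bar x\in V^\circ$ satisfies $\Psi(\bar x)=\operatorname{Frob}^j(\bar x)$ for some $j\ge1$. The orbit of $\bar x$ consists of its Frobenius conjugates, so it is periodic and stays in $V^\circ$.

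Choose a smooth model $V$ of the output field over a number field. Choose a dense open subset $V^\circ$ on which $h_0$ is regular and $\sigma$ is induced by an étale morphism $\Psi$. Spread these data out over a localization of the ring of integers, keeping the fibers smooth and geometrically irreducible and $V^\circ$ dense in each. At a prime $\mathfrak p$, find by enumeration a periodic point $\bar x$ whose orbit stays in $V^\circ$.

The completed local ring at $\bar x$ is $\hat{\mathcal O}=\mathfrak o[[t_1,\dots,t_r]]$, where $\mathfrak o$ is the ring of integers of a local field. It contains every $h_j$. Let $\mathfrak n$ be its maximal ideal. A power of $\Psi$ induces an automorphism of $\hat{\mathcal O}$. A further computable power $\sigma^{M_{\mathfrak p}}$ is the identity on the finite ring $\hat{\mathcal O}/\mathfrak n^2$, and hence on $\mathfrak o$.

Then $\sigma^{M_{\mathfrak p}}-1$ maps $\mathfrak n^i$ into $\mathfrak n^{i+1}$. So every Taylor coefficient of $(\sigma^{M_{\mathfrak p}}-1)^ih_j$ tends to zero $\mathfrak p$-adically as $i\to\infty$. If $W$ is finite-dimensional, finitely many Taylor coefficients determine its elements, also after extension of scalars. Hence $(\sigma^{M_{\mathfrak p}}-1)^i\to0$ on $W$. Every eigenvalue therefore satisfies $|\lambda^{M_{\mathfrak p}}-1|_{\mathfrak p}<1$ at a place above $\mathfrak p$.

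The numbers within distance less than 1 of 1 form a multiplicative group. The orders of its roots of unity are powers of the residue characteristic. Take two primes $\mathfrak p,\mathfrak p'$ of different residue characteristics, and put $M=M_{\mathfrak p}M_{\mathfrak p'}$. ∎

### C. Proof of Lemma 3

#### 1) A finite complex of valuations

Put $R'=F\cap\mathbb C[x]$. The automorphism $\sigma$ acts linearly on $W$, so it acts on a projective closure of $\operatorname{Spec}R$. By functorial resolution [17], it acts on a smooth projective model $X$ of $F$.

By the flatness argument for (7), all elements of $R'$ are regular on a fixed dense open set. So only finitely many prime divisors occur among their poles. Since $\sigma R'\subseteq R'$, these divisors are permuted by $\sigma$. After further equivariant blow-ups, all elements of $R'$ are regular off an invariant snc divisor $E$.

The *mass* of a valuation is the sum of the numbers $-\log|e|$ over the local equations $e$ of $E$ at its center. The monomial valuations of mass 1 form a finite complex $\Sigma$, on which $\sigma$ acts with some finite order $o$. Subdivide $\Sigma$ barycentrically. A simplex mapped to itself then has fixed vertices. Let the $v_i$ be the fixed vertices. They are discrete and invariant.

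Fix a nonconstant $\psi\in R'$, and put
$$\omega(v)=\frac{\max_{0\le j<o}\log|\sigma^j\psi|_v}{\deg\psi}.$$
On $\Sigma$, this function is invariant, continuous, and convex on each simplex. It suffices to find a fixed vertex with $\omega\ge\varepsilon$, where $\varepsilon>0$ does not depend on $\psi$.

For $c>0$, let $O_c=\{v\in\Sigma:\omega(v)>c\}$. Let $\Sigma_c$ be the union of the closed simplices contained in $O_c$. The inclusion $\Sigma_c\subseteq O_c$ is a homotopy equivalence. To see this, take a point with $\omega\le c$. In each simplex containing it, project radially away from it onto the faces that do not contain it. By convexity, points of $O_c$ stay in $O_c$. Repeat this in the remaining subcomplex until only $\Sigma_c$ is left.

Restrict the degree valuation of $\mathbb C(x)$ to $F$, retract it, and rescale it to mass 1. This gives a point of $O_{c_0}$, for some $c_0>0$ independent of $\psi$.

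#### 2) A contraction with bounded loss

Choose coordinates $x'$ among the $x_i$ that form a transcendence basis of $\mathbb C(x)$ over $F$. Extend each $v\in\Sigma$ to $F(x')$ by the Gauss norm with radii 1. Take all further extensions to a fixed finite Galois extension of $F(x')$ containing $\mathbb C(x)$. They form a compact Hausdorff space $\tilde\Sigma$, whose quotient by the Galois group is $\Sigma$.

Let $\tilde\Sigma_c$ be the preimage of $\Sigma_c$. The projection $\tilde\Sigma_c\to\Sigma_c$ is a quotient by a finite group, so it is injective on rational Čech cohomology [21, Thm. III.7.2].

Fix $\bar\rho>1$ with $|x_i|_v\le\bar\rho$ for all $i$ and all $v\in\tilde\Sigma$. For $0\le\rho\le\bar\rho$, the formula
$$|P|_{v,\rho}=\max_\alpha|\partial_x^\alpha P|_v\,\rho^{|\alpha|}\qquad(P\in\mathbb C[x])$$
defines a valuation that is continuous in $(v,\rho)$. On polynomials it is nondecreasing in $\rho$. It equals $v$ at $\rho=0$, and it equals $\bar\rho^{\deg P}$ at $\rho=\bar\rho$.

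Restrict these valuations to $F$ and retract them. By compactness, their masses are bounded by some $C>1$ independent of $\psi$. If $v\in\tilde\Sigma_c$, they all satisfy $\omega>c$, because each $\sigma^j\psi$ is a polynomial. In particular, their masses are positive. Rescaling to mass 1 gives a homotopy from the composite map
$$\tilde\Sigma_c\to\Sigma_c\hookrightarrow O_{c/C}$$
to a constant. Hence the inclusion $\Sigma_c\hookrightarrow O_{c/C}$ is zero on reduced rational cohomology.

#### 3) A fixed vertex

Let $b$ be the number of simplices of $\Sigma$. For $c\le c_0$, the subcomplexes $\Sigma_c$ are nonempty and grow as $c$ decreases. So $\Sigma_c=\Sigma_{c/C}$ for some $c\in[c_0C^{-b},c_0]$. For this $c$, the preceding inclusion is also a homotopy equivalence. Thus $\Sigma_c$ is rationally acyclic.

By the Lefschetz fixed point theorem, $\sigma$ fixes a point of $\Sigma_c$, and hence a vertex. The lemma follows with $\varepsilon=c_0C^{-b}$. ∎
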